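# Energy-matched quasi-potentials of every order miss the attractor of a fully asymmetric random tanh network

Claude

*Autonomous unpublished manuscript*

**Abstract.** No potential is known for the steady state of a chaotic neural network. Qiu and Huang used the squared speed as a substitute and suggested refining it to ever higher precision. We determine how far refinement by time derivatives can go when the couplings are independent Gaussians with gain $g>1$. A potential of order $k$ is a function of population averages of the currents and their first $k$ time derivatives. The network size $N$ tends to infinity at fixed potential and temperature. At each order we find the largest log-likelihood per neuron that the Boltzmann measure can give to states with the chaotic mean-field statistics, and a potential that attains it. For tanh units this optimum is bounded uniformly in $k$. Consequently, a measure whose energy per neuron agrees with mean-field theory stays at distance $\varepsilon\sqrt N$ from the attractor, with $\varepsilon>0$ independent of the order, the potential and the temperature. For erf units we construct energy-matched measures whose samples follow the chaotic autocorrelation, forward and backward, for a time proportional to $\ln k$. This order of magnitude is optimal.

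## I. Introduction

A recurrent network with asymmetric random couplings is the standard model of high-dimensional neural chaos [1]. Dynamical mean-field theory (DMFT) predicts the statistics of one neuron in the steady state, but it gives no distribution on the phase space of a given network. Building on the search for slow points [2], Qiu and Huang [3] took the squared speed as an energy and analyzed its Boltzmann measure with replicas. They closed by suggesting that the construction be modified to approximate the original dynamics more and more precisely.

Later work bears on this original potential. At zero temperature it selects fixed points. Replica and Kac–Rice calculations place typical fixed points away from the chaotic trajectories [4,5], and their expected number is now known rigorously at exponential order [6]. At positive temperature, Zhang and Huang [7] tuned the measure to the kinetic energy of the chaotic state. Their simulations showed the right single-neuron distribution but a different geometry in phase space, and they left the large-$N$ limit open. None of these works excludes the obvious remedy, which is to add the acceleration and higher derivatives to the energy.

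Here we analyze that entire hierarchy for independent couplings. We compute the phase-space volume of the states whose first $k$ derivatives have the DMFT statistics, for a typical coupling matrix. This gives the best potential of each order (Theorem 1). For tanh units the volume exponent is bounded below uniformly in $k$, so no energy-matched measure in the hierarchy comes near the attractor (Theorem 2). For erf units the hierarchy reproduces the chaotic dynamics on any finite time window, at an order exponential in the length of the window (Theorem 3).

The closest earlier idea is due to Yadav, Shaidurov and Kadmon [8], who studied forecasting of the scalar DMFT process. By asymptotic analysis they found that it is predictable for erf, with a horizon logarithmic in the number of derivatives. They also found that it is unpredictable for tanh, because its spectrum has a stretched exponential tail. That distinction is theirs. We prove the spectral bounds that we need, and we turn a statement about one neuron into a bound on Boltzmann measures in $\mathbb R^N$.

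DMFT enters only as the definition of the target statistics. We neither assume nor prove that typical trajectories converge to them.

## II. Model

The currents $\mathbf x\in\mathbb R^N$ obey
$$\dot{\mathbf x}=-\mathbf x+\mathbf J\phi(\mathbf x).\tag{1}$$
The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables and $g>1$. This is the case $\gamma=0$ of Ref. [3], except that we keep the diagonal. Theorems 1(a) and 2 are also proved for $J_{ii}=0$. The transfer function is $\tanh x$ or $\operatorname{erf}(\sqrt\pi x/2)$. We write w.h.p. for "with probability tending to one over $\mathbf J$".

W.h.p. $\|\mathbf J\|\le3g$, and the vector field then has Lipschitz constant at most $\Lambda=1+3g$. Let $\Phi_t$ be the flow, and set
$$\mathcal A_t=\Phi_t\big(\{\|\mathbf x\|\le3g\sqrt N\}\big),\qquad \mathcal A=\bigcap_{t\ge0}\mathcal A_t .$$
The ball is forward invariant, so the sets $\mathcal A_t$ decrease. Their limit $\mathcal A$ is the global attractor. It contains every bounded complete orbit and supports every invariant probability measure.

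The time derivatives $\mathbf x^{(j)}=\partial_t^j\Phi_t\mathbf x|_{t=0}$ are functions of $\mathbf x$. So are
$$\mathbf u^j=\partial_t^j\phi(\Phi_t\mathbf x)\big|_{t=0},\qquad \mathbf h^j=\mathbf J\mathbf u^j=\mathbf x^{(j)}+\mathbf x^{(j+1)}.$$
The vector $y_i=(x_i,h_i^0,\dots,h_i^{k-1})$ is an invertible linear function of $(x_i,\dots,x_i^{(k)})$. Call a function *regular* if $|f(y)-f(y')|\le C(1+|y|+|y'|)^C|y-y'|$ for some $C$. The chain rule gives regular functions $B_j$ with
$$u_i^j=B_j(x_i,h_i^0,\dots,h_i^{j-1}),\qquad |B_j(x,h)|\le C_j(1+|h|)^j.\tag{2}$$
The bound is uniform in $x$ because $\phi$ is bounded and its derivatives decay faster than any power.

A *potential of order $k$* and its Boltzmann measure at temperature $T=1/\beta>0$ are
$$E(\mathbf x)=N\,\mathcal F\Big(\frac1N\sum_i\mathbf f(y_i)\Big),\qquad \mu(d\mathbf x)=\frac1Ze^{-\beta E(\mathbf x)}d\mathbf x.\tag{3}$$
Here $\mathbf f$ is a finite list of regular functions and $\mathcal F$ is continuous. These data and $T$ do not depend on $N$ or $\mathbf J$, and we require $Z<\infty$ w.h.p. The potential $\frac12\|\dot{\mathbf x}\|^2+\eta\|\mathbf x\|^2$ of Ref. [3] has order one. The class also contains $\sum_{j\le k}\eta_j\|\mathbf x^{(j)}\|^2$ with positive coefficients, and its non-quadratic variants.

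In DMFT [1], a neuron in the chaotic state is a centered stationary Gaussian process $X(t)$ with covariance $\Delta\rho(\tau)$, where $\rho(0)=1$ and $\rho(\infty)=0$. Its input $H=X+\dot X$ satisfies
$$\mathbb E\,H(t)H(t')=g^2\,\mathbb E\,\phi(X(t))\phi(X(t')).\tag{4}$$
Appendix A constructs such a process for every $g>1$, and we fix one. It is smooth, and $\rho(\tau)=\int e^{\mathrm i\omega\tau}s(\omega)d\omega$ for a probability density $s$.

Put $H_j=H^{(j)}(0)$ and $Y=(X(0),H_0,\dots,H_{k-1})$. The DMFT value of $E/N$ is
$$\mathcal E=\mathcal F(\mathbb E\,\mathbf f(Y)).$$
We call $\mu$ *energy-matched* if $\mu(|E/N-\mathcal E|>\delta)\to0$ in probability for every $\delta>0$. This asks the measure to reproduce just one statistic of the chaotic state, namely its own energy.

## III. Moment method

Fix $k\ge1$ and regress the current on the derivatives of its input:
$$v_k=\min_{c\in\mathbb R^k}\mathbb E\Big(X(0)-\sum_{j<k}c_jH_j\Big)^2,\qquad S_k=\tfrac12\ln(2\pi e\,v_k).\tag{5}$$
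From now on $c_j$ denotes the minimizing coefficients.

The variables in Eq. (5) are exactly those of the form $P(\partial_t)X(0)$, with $P$ a real polynomial of degree at most $k$ and $P(-1)=1$. Complex coefficients do not lower the minimum, since their imaginary parts can be dropped. Setting $p(\omega)=P(\mathrm i\omega)$ and using the Cauchy–Schwarz inequality, we get
$$v_k=\Delta\min_{\deg p\le k,\ p(\mathrm i)=1}\int|p|^2s\,d\omega=\frac{\Delta}{\sum_{n\le k}|p_n(\mathrm i)|^2}>0,\tag{6}$$
where the $p_n$ are the orthonormal polynomials of $s$.

On the phase space we introduce the residual and the weight
$$\mathbf r(\mathbf x)=\mathbf x-\sum_{j<k}c_j\mathbf h^j,\qquad w(\mathbf x)=(2\pi v_k)^{-N/2}e^{-\|\mathbf r(\mathbf x)\|^2/(2v_k)}.$$
The following two lemmas are proved in Appendix B.

**Lemma 1.** W.h.p. $\int w\,d\mathbf x\le N^C$, where $C$ does not depend on $N$.

**Lemma 2.** Let $\mathbf f$ be regular. W.h.p. there is a set of volume at least $e^{NS_k-o(N)}$ on which $N^{-1}\sum_i\mathbf f(y_i)=\mathbb E\,\mathbf f(Y)+o(1)$ uniformly. This also holds when $J_{ii}=0$.

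The choice of $w$ is what makes a second moment argument work. Once finitely many overlaps are frozen, $w$ is a probability density in $\mathbf x$, and the same is true for two replicas. No overlap can then contribute exponentially much, so no saddle point has to be found.

## IV. Results and discussion

### A. The best potential of each order

At a state with the DMFT energy, the Boltzmann density equals $e^{-N\mathcal L}$, where
$$\mathcal L=\beta\mathcal E+N^{-1}\ln Z .$$
A smaller $\mathcal L$ therefore means a higher likelihood for the chaotic state.

**Theorem 1.** Let $g>1$ and $k\ge1$, with either transfer function.

(a) Every potential of order $k$, at every temperature, has $\mathcal L\ge S_k-o(1)$ w.h.p.

(b) Let $\boldsymbol\psi$ be a finite list of regular functions, and take
$$E=\tfrac12\|\mathbf r(\mathbf x)\|^2+Nd(\mathbf x),\qquad d=\Big|\frac1N\sum_i\boldsymbol\psi(y_i)-\mathbb E\,\boldsymbol\psi(Y)\Big|,\qquad T=v_k.\tag{7}$$
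Then $\mathcal L\to S_k$ and $\mu(d>\delta)\to0$ in probability, for every $\delta>0$. If the list contains all quadratic monomials, $\mu$ is energy-matched.

*Proof.* For (a), restrict the integral defining $Z$ to the set of Lemma 2.

In (b) we have $\beta\mathcal E=1/2$, so (a) gives $Z\ge(2\pi v_k)^{N/2}e^{-o(N)}$. Lemma 1 gives $Z\le(2\pi v_k)^{N/2}N^C$, and it also gives $\mu(d>\delta)\le e^{-N\delta/v_k+o(N)}$. The last assertion holds because $\|\mathbf r\|^2/N$ is the average of a quadratic form in $y_i$. ∎

With an empty list, the optimal potential is a single square. For $k=1$ it is $\frac12\|\mathbf x-c_0\mathbf J\phi(\mathbf x)\|^2$ with $c_0=\Delta/(\Delta+\mathbb E\dot X^2)$. This is the kinetic energy of a network with reduced gain.

### B. For tanh units the distance from the attractor does not vanish

Theorem 1(b) shows that any finite list of regular statistics of the derivatives can be reproduced. Doing so does not bring the measure to the attractor.

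**Theorem 2.** Let $\phi=\tanh$ and $g>1$. For every $k$,
$$v_k\ge v_*:=\Delta\exp\int\frac{\ln[\pi(1+\omega^2)s(\omega)]}{\pi(1+\omega^2)}\,d\omega>0.\tag{8}$$
Put $t_*=2+\ln(\Lambda/\sqrt{v_*})$ and $\varepsilon_*=e^{-\Lambda t_*}$. For every potential of any order and every temperature, w.h.p.
$$\mu\Big(\operatorname{dist}(\mathbf x,\mathcal A_{t_*})\le\varepsilon_*\sqrt N\ \text{ and }\ E/N\ge\mathcal E-T\Big)\le e^{-N+o(N)}.$$
In particular, an energy-matched measure gives vanishing mass to the $\varepsilon_*\sqrt N$-neighborhood of the attractor.

*Proof.* Equation (8) is proved in Appendix C. The rest of the argument applies to both transfer functions.

Fix $t\ge0$. If $\operatorname{dist}(\mathbf x,\mathcal A_t)\le e^{-\Lambda t}\sqrt N$, Grönwall's inequality gives $\|\Phi_{-t}\mathbf x\|\le\Lambda\sqrt N$. The ball of this radius has volume at most $(2\pi e\Lambda^2)^{N/2}$.

The divergence of Eq. (1) is at most $-N+\sum_i|J_{ii}|$, which is $-N+o(N)$ w.h.p. By Liouville's formula, the states in question occupy a volume at most $(2\pi e\Lambda^2)^{N/2}e^{-Nt+o(N)}$.

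Wherever $E/N\ge\mathcal E-\lambda T$, Theorem 1(a) bounds the Boltzmann density by $e^{N(\lambda-S_k)+o(N)}$. Multiplying the two bounds gives, for any fixed $\lambda$,
$$\mu\Big(\operatorname{dist}(\mathbf x,\mathcal A_t)\le e^{-\Lambda t}\sqrt N,\ \frac EN\ge\mathcal E-\lambda T\Big)\le\exp N\Big[\lambda+\ln\frac{\Lambda}{\sqrt{v_k}}-t+o(1)\Big].\tag{9}$$
Take $\lambda=1$ and $t=t_*$. ∎

For a nonnegative potential, the choice $\lambda=\beta\mathcal E$ makes the energy condition in Eq. (9) automatic. At any fixed temperature, the kinetic-energy ensemble therefore lies at a distance of order $\sqrt N$ from the attractor. This confirms, in Euclidean distance, the separation observed in Ref. [7].

That last bound depends on the potential and the temperature. The content of Theorem 2 is that a single distance works for all energy-matched measures of all orders. Some condition on the energy is needed for this: at low temperature a measure can collapse toward the origin, which belongs to $\mathcal A$.

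### C. For erf units an exponentially large order is necessary and sufficient

**Theorem 3.** Let $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$ and $g>1$. There are constants $C_1,C_2>0$ such that the following holds for all large $k$.

(a) Let $t=C_1\ln k$. W.h.p., some energy-matched measure of the form (7) gives mass $1-o(1)$ to states $\mathbf x\in\mathcal A_t$ that satisfy
$$\sup_{|\tau|,|\tau'|\le t}\Big|\frac1N\Phi_\tau\mathbf x\cdot\Phi_{\tau'}\mathbf x-\Delta\rho(\tau-\tau')\Big|\le e^{-\sqrt k/2}.\tag{10}$$

(b) Every energy-matched measure of order $k$ has $\mu(\mathcal A_{C_2\ln k})\to0$ in probability.

Part (a) is proved in Appendix D. Part (b) follows from Eq. (9) with $\lambda=1$ and the bound $v_k\ge k^{-C}$ of Appendix C.

For erf units, then, samples from an equilibrium measure can reproduce even the temporal autocorrelation of the chaotic state. By Theorem 2, the same conclusion is impossible for tanh units once $t\ge t_*$.

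### D. Scaling near the edge of chaos

**Proposition 4.** For $\phi=\tanh$ and fixed $k$, as $g\downarrow1$,
$$v_k\sim\frac{(k!)^2}{3^k}\,(g-1)^{2k+1}.$$

The proof is in Appendix E. At $k=1$ this agrees with the cubic law for the kinetic energy in Ref. [7]. Each further derivative gains two powers of $g-1$. An expansion about the edge of chaos thus suggests unlimited improvement, although Eq. (8) rules this out at every fixed $g>1$.

## V. Concluding remarks

For independent couplings, the best likelihood available from $k$ time derivatives is fixed by a scalar regression problem. For tanh units the regression error has a positive limit. Because the flow contracts volume, this keeps all energy-matched measures a fixed distance per neuron from the attractor.

The obstruction concerns derivatives at a single instant. It does not apply to potentials that use finite time lags. For example, when $J_{ii}=0$ the Boltzmann measure of $\|\Phi_{-t}\mathbf x\|^2$ is exactly the law at time $t$ from a Gaussian initial condition.

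We have not treated correlated couplings, orders growing with $N$, or potentials involving $\mathbf J^{\mathsf T}$. It also remains open whether a measure with a deliberately wrong energy can approach the chaotic state in Euclidean distance.

## Appendix A: The stationary mean-field solution

Let $z$ be standard normal and put
$$b_n=\frac{g^2\Delta^{n-1}}{n!}\big[\mathbb E\,\phi^{(n)}(\sqrt\Delta z)\big]^2 .$$
These coefficients vanish for even $n$, and some $b_n$ with $n\ge3$ is positive because $\phi$ is nonlinear. The Hermite expansion turns Eq. (4) into
$$\rho-\ddot\rho=\sum_nb_n\rho^n.\tag{A1}$$
For every $p\ge0$ it also gives
$$\sum_{n\ge p}\frac{n!}{(n-p)!}\,b_n=g^2\Delta^{p-1}\,\mathbb E\,\phi^{(p)}(\sqrt\Delta z)^2<\infty.\tag{A2}$$

*Existence.* Let $\Psi'=\phi$, and choose $\Delta>0$ such that
$$\sum_n\frac{2b_n}{n+1}=\frac{2g^2}{\Delta^2}\operatorname{Var}\Psi(\sqrt\Delta z)=1.\tag{A3}$$
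This is possible because the middle expression tends to $g^2$ as $\Delta\to0$ and to $0$ as $\Delta\to\infty$. Since $\sum b_n\ge1$, we have
$$\Delta\le g^2\,\mathbb E\,\phi(\sqrt\Delta z)^2\le g^2.\tag{A4}$$

Set $W(\rho)=\rho^2/2-\sum b_n\rho^{n+1}/(n+1)$. On $(0,1]$ the ratio $W/\rho^2$ decreases strictly to zero. Hence $W>0$ on $(0,1)$, $W'(1)<0$, and $m^2:=W''(0)=1-b_1>0$.

The equation $\dot\rho^2=2W(\rho)$ with $\rho(0)=1$ therefore has an even, positive, exponentially decaying solution, which solves Eq. (A1). It is smooth by Eq. (A2). Its Fourier transform $s$ is real, even, continuous and integrable, with $\int s=1$ and
$$(1+\omega^2)s=\sum_nb_ns^{*n}.\tag{A5}$$

*Positivity of $s$.* We use a rearrangement in Fourier space, an idea familiar from ground-state problems [9]. Let $A=\int|s|\ge1$, and define
$$\tilde\rho(\tau)=\frac1A\int e^{\mathrm i\omega\tau}|s(\omega)|\,d\omega,\qquad I(\chi)=\int\big[\tfrac12\dot\chi^2+W(\chi)\big]d\tau .$$
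The function $\tilde\rho$ belongs to $H^1(\mathbb R)$, and $|\tilde\rho|\le1=\tilde\rho(0)$. Therefore
$$I(\tilde\rho)\ge\int|\dot{\tilde\rho}|\sqrt{2W(\tilde\rho)}\,d\tau\ge2\int_0^1\sqrt{2W}=I(\rho).$$

By Plancherel's identity, $\tilde\rho$ and $\rho/A$ have the same quadratic terms in $I$. Writing the higher powers as convolutions shows that $\int\tilde\rho^{n+1}\ge\int(\rho/A)^{n+1}$. Thus $I(\tilde\rho)\le I(\rho/A)$.

Finally, Eq. (A1) gives
$$\frac{d}{d\theta}I(\theta\rho)=\sum_nb_n(\theta-\theta^n)\int\rho^{n+1}>0\qquad(0<\theta<1).$$
These three inequalities force $A=1$, so $s\ge0$.

*Derivatives.* The process $X$ now exists. Since $\rho$ is smooth, $s$ has all moments, and $X$ is smooth in every $L^p$ with $p<\infty$. Differentiating Eq. (4) gives
$$\Sigma_{jl}:=\mathbb E\,H_jH_l=g^2\,\mathbb E\,B_j(Y)B_l(Y),\qquad j,l<k.\tag{A6}$$
The matrix $\Sigma$ is positive definite because the spectral measure has a density.

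## Appendix B: Details of the moment calculation

Write $v=v_k$. The notation $\tilde O(a)$ means at most $a(\ln N)^C$ for large $N$. Constants may depend on $g$, $k$ and $\mathbf f$.

*Gaussian conditioning.* We use the standard technique of Ref. [10]. Suppose $\mathbf J$ is applied to finitely many vectors $\mathbf a^j$, each determined by the earlier products. Orthonormalize them in order to get vectors $\mathbf e^l$. When a vector is linearly dependent on those already used, take instead the first coordinate vector outside the current span.

Given the earlier products, $\mathbf J$ is still unconditioned on the orthogonal complement of the directions already used. The vectors $\boldsymbol\xi^l=\sqrt N\,\mathbf J\mathbf e^l/g$ are thus independent and standard Gaussian, and
$$\mathbf J\mathbf a^j=\sum_{l\le j}L_{jl}\boldsymbol\xi^l,\qquad L_{jl}=\frac{g\,\mathbf a^j\cdot\mathbf e^l}{\sqrt N},\qquad (LL^{\mathsf T})_{jl}=\frac{g^2}{N}\mathbf a^j\cdot\mathbf a^l.\tag{B1}$$
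The matrix $L$ is lower triangular with nonnegative diagonal. Let $\Xi$ be the matrix with columns $\boldsymbol\xi^l$. By Eq. (2), this construction applies to $\mathbf u^0,\dots,\mathbf u^{k-1}$ at any fixed $\mathbf x$.

*Second moment.* Let $\Omega=\{\mathbf x:\|\mathbf u^j\|\le N^D\text{ for all }j<k\}$. By Eq. (2), we can choose $D\ge1$ so that $\Omega=\mathbb R^N$ whenever $\|\mathbf J\|\le3g$ and $N$ is large. We claim that
$$\mathbb E\Big(\int_\Omega w\,d\mathbf x\Big)^2\le N^C.\tag{B2}$$

Fix $\mathbf x^1,\mathbf x^2$ and apply Eq. (B1) to their $2k$ vectors $\mathbf u^j$. If both points lie in $\Omega$, then $\mathbf r(\mathbf x^a)=\mathbf x^a-\Xi\theta^a$, with $\theta^a$ in a ball of radius $CN^D$ in $\mathbb R^{2k}$. Let $\Theta$ be a deterministic $N^{-2}$-net of this ball, of size polynomial in $N$.

The inequality $\|\mathbf a+\mathbf b\|^2\ge(1-1/N)\|\mathbf a\|^2-N\|\mathbf b\|^2$ gives
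$$w(\mathbf x^a)\le e^{\|\Xi\|_F^2/(2vN^3)}\sum_{\theta\in\Theta}\tilde w(\mathbf x^a-\Xi\theta),\qquad \tilde w(\mathbf a)=\frac{e^{-(1-1/N)\|\mathbf a\|^2/(2v)}}{(2\pi v)^{N/2}} .$$
Multiply the bounds for $a=1,2$ and take the expectation. The law of $\Xi$ does not depend on $\mathbf x^1,\mathbf x^2$, so we may then integrate over both points at fixed $\Xi$. Since $\int\tilde w\le2$, the result is at most $4|\Theta|^2\,\mathbb E\,e^{\|\Xi\|_F^2/(vN^3)}$.

The last expectation is bounded, which proves Eq. (B2). Lemma 1 follows from Markov's inequality.

*First moment.* Call an $N\times(k+1)$ array *typical* if it meets two conditions:

- All entries have absolute value at most $\ln N$.
- The row averages of $\mathbf f$, of the products $B_jB_l$ with $j,l<k$, and of all quadratic monomials are within $N^{-1/2}\ln N$ of their expectations at $Y$.

By Gaussian tail bounds and Chebyshev's inequality, $N$ independent copies of $Y$ form a typical array with probability tending to one.

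Let $\mathcal M_p(\mathbf J)$ be the set of $\mathbf x$ whose array $(y_i)$ is within Frobenius distance $(\ln N)^p$ of a typical array. For large $N$ it lies in $\Omega$. Uniformly on this set,
$$\frac1N\sum_i\mathbf f(y_i)=\mathbb E\,\mathbf f(Y)+o(1),\qquad w=e^{-NS_k+o(N)}.\tag{B3}$$
Put $V=\int_{\mathcal M_p}w\,d\mathbf x$. We show that $\mathbb E V\ge e^{-\tilde O(1)}$ when $p$ is large enough.

Apply Eq. (B1) at a single point $\mathbf x$. The array $(y_i)$ is then a function of $(\mathbf x,\Xi)$ alone. Let $L^*$ be the Cholesky factor of $\Sigma$, and put $\mathbf h_*^j=\sum_lL^*_{jl}\boldsymbol\xi^l$. Define $\mathbf u_*^j$, $\mathbf r_*$ and $w_*$ by using $\mathbf h_*$ in place of $\mathbf h$.

Under the probability measure $w_*\,d\mathbf x\,\mathbb P(d\Xi)$, the rows of $(\mathbf x,\mathbf h_*)$ are independent copies of $Y$. Suppose this array is typical. We prove by induction on $j$ that
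$$\max_l|L_{jl}-L^*_{jl}|=\tilde O(N^{-1/2}),\qquad \|\mathbf h^j-\mathbf h^j_*\|=\tilde O(1).\tag{B4}$$

Assume this for all indices below $j$. All arguments of $B_0,\dots,B_j$ are then $\tilde O(1)$, so regularity gives $\|\mathbf u^l-\mathbf u_*^l\|=\tilde O(1)$ for $l\le j$. By typicality and Eq. (A6), the leading $(j+1)\times(j+1)$ blocks of $LL^{\mathsf T}$ and $\Sigma$ differ by $\tilde O(N^{-1/2})$. Cholesky factorization is Lipschitz near a positive definite matrix, which gives the first bound. The second follows from $\|\boldsymbol\xi^l\|=O(\sqrt N)$.

Equation (B4) shows that $\mathbf x\in\mathcal M_p$ for a suitable fixed $p$. It also shows that $\mathbf r-\mathbf r_*=\Xi\delta$ with $|\delta|=\tilde O(N^{-1/2})$. The regression residual in Eq. (5) is uncorrelated with the $H_j$, so typicality gives $|\Xi^{\mathsf T}\mathbf r_*|=\tilde O(\sqrt N)$.

Therefore $\big|\|\mathbf r\|^2-\|\mathbf r_*\|^2\big|=\tilde O(1)$ and $w/w_*\ge e^{-\tilde O(1)}$. Integrating over the typical arrays proves the bound on $\mathbb E V$.

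*From small probability to high probability.* We combine the second moment with concentration, as in Ref. [11]. By Eq. (B2) and the Paley–Zygmund inequality, the set $\mathcal G=\{\mathbf J':V(\mathbf J')\ge\frac12\mathbb E V\}$ has probability at least $e^{-\tilde O(1)}$. For $\mathbf J'\in\mathcal G$, Eq. (B3) gives
$$\operatorname{vol}\mathcal M_p(\mathbf J')\ge e^{NS_k-o(N)}.$$

Gaussian concentration [12] states that, for all $t>0$,
$$\mathbb P(\mathcal G)\;\mathbb P\big(\operatorname{dist}_F(\mathbf J,\mathcal G)\ge gt/\sqrt N\big)\le e^{-t^2/4}.$$
Hence w.h.p. $\|\mathbf J\|\le3g$ and some $\mathbf J'\in\mathcal G$ satisfies $\|\mathbf J-\mathbf J'\|=\tilde O(N^{-1/2})$. Both statements remain true if the diagonal of $\mathbf J$ is deleted, because $\max_i|J_{ii}|=\tilde O(N^{-1/2})$ w.h.p.

For $\mathbf x\in\mathcal M_p(\mathbf J')$, mark quantities computed with $\mathbf J'$ by a prime. Then
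$$\mathbf h^j-\mathbf h'^j=(\mathbf J-\mathbf J')\mathbf u'^j+\mathbf J(\mathbf u^j-\mathbf u'^j).$$
All entries of the primed array are $\tilde O(1)$. Induction and the regularity of $B_j$ give $\|\mathbf h^j-\mathbf h'^j\|=\tilde O(1)$. Thus $\mathcal M_p(\mathbf J')\subset\mathcal M_{p'}(\mathbf J)$ for a fixed $p'$. Applying Eq. (B3) with $p'$ completes the proof of Lemma 2. ∎

## Appendix C: Lower bounds on the spectrum and on $v_k$

*Convolution powers.* We use the local central limit theorem [13]. It says that if a centered distribution has finite variance and an integrable characteristic function, then the densities of its normalized sums converge uniformly to the Gaussian density.

This applies to $s$. Hence there are $\kappa\in(0,1)$ and $\ell_0$ such that $s^{*\ell}(\omega)\ge\kappa/\sqrt\ell$ for $\ell\ge\ell_0$ and $|\omega|\le2\sqrt\ell$. It follows that, for every $j\ge1$,
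$$s^{*\ell j}(\omega)\ge\kappa^j/\sqrt\ell\qquad\text{for }|\omega|\le j\sqrt\ell.\tag{C1}$$
For the inductive step, take $0\le\omega\le(j+1)\sqrt\ell$ and integrate $s^{*\ell}(\omega')s^{*\ell j}(\omega-\omega')$. Use $\omega'\in[0,\sqrt\ell]$ if $\omega<\sqrt\ell$, and $\omega'\in[\sqrt\ell,2\sqrt\ell]$ otherwise.

*The tanh case.* The identity $\tanh x=\int_0^\infty\sin(\xi x)/\sinh(\pi\xi/2)\,d\xi$ gives, for odd $n$,
$$\sqrt{b_n}=\frac{g}{\Delta\sqrt{n!}}\int_0^\infty\frac{y^ne^{-y^2/2}}{\sinh\big(\pi y/(2\sqrt\Delta)\big)}\,dy .$$
Restricting the integral to $[\sqrt n,\sqrt n+1]$ and using Stirling's formula yields $b_n\ge e^{-C\sqrt n}$.

Let $\ell$ be the smallest odd integer that is at least $\max(\ell_0,|\omega|^{2/3})$. Keep only the term $n=\ell^2$ in Eq. (A5), and use Eq. (C1) with $j=\ell$. This gives
$$s(\omega)\ge\exp\big[-C(1+|\omega|^{2/3})\big].$$
The integral in Eq. (8) is therefore finite, and $v_*>0$.

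The remaining step is the classical argument behind Krein's criterion [14]. Let $d\nu=d\omega/[\pi(1+\omega^2)]$, and let $p$ be any polynomial with $p(\mathrm i)=1$. Subharmonicity in the upper half-plane gives $\int\ln|p|^2d\nu\ge\ln|p(\mathrm i)|^2=0$. By Jensen's inequality,
$$\int|p|^2s\,d\omega=\int|p|^2\,\pi(1+\omega^2)s\,d\nu\ge\exp\int\ln[\pi(1+\omega^2)s]\,d\nu .$$
With Eq. (6), this proves Eq. (8).

*The erf case.* Here
$$\sum_nb_n\rho^n=\frac{2g^2}{\pi\Delta}\arcsin\frac{\pi\Delta\rho}{2+\pi\Delta},\tag{C2}$$
so $b_n\ge e^{-Cn}$ for odd $n$. In Eq. (C1), fix an odd $\ell\ge\ell_0$ and take the least positive odd $j\ge|\omega|/\sqrt\ell$. Equation (A5) then gives $s(\omega)\ge e^{-C(1+|\omega|)}$.

The density $s_0(y)=1/[2\cosh(\pi y/2)]$ has characteristic function $\operatorname{sech}\tau$. Its orthonormal polynomials $q_n$, of Meixner–Pollaczek type, have the generating function
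$$\sum_nq_n(y)\zeta^n=(1+\zeta^2)^{-1/2}e^{y\arctan\zeta}.\tag{C3}$$
Indeed, the product of two such generating functions has mean $1/(1-\zeta\zeta')$ under $s_0$.

Choose an odd integer $M$ so large that $s(\omega)\ge C^{-1}Ms_0(M\omega)$ for all $\omega$. At $y=\mathrm iM$, the right side of Eq. (C3) equals $(1+\mathrm i\zeta)^{(M-1)/2}(1-\mathrm i\zeta)^{-(M+1)/2}$. Its coefficients are $O(n^{(M-1)/2})$, so $\sum_{n\le k}|q_n(\mathrm iM)|^2=O(k^M)$. The minimum in Eq. (6) is monotone in $s$, and hence $v_k\ge k^{-C}$ for $k\ge2$. ∎

## Appendix D: The construction for erf units

Constants in this appendix do not depend on $k$.

*Approximating the mean-field process.* The function in Eq. (C2) is analytic near $\rho=1$, so $\rho(\tau)$ is analytic near $\tau=0$. Therefore $\int(1+\omega^2)e^{2a|\omega|}s\,d\omega<\infty$ for some $a>0$. It follows that $H(\tau)$ extends to a bounded holomorphic $L^2$-valued function on the strip $|\operatorname{Im}\tau|<a$.

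The map $\zeta=\tanh(\pi\tau/4a)$ sends this strip onto the unit disc. The Taylor coefficients of $H$ in $\zeta$ are bounded in $L^2$, and the $n$th is a real linear combination of $H_0,\dots,H_n$. Keeping the first $k$ terms gives an approximation
$$\tilde H(\tau)=\sum_{j<k}\alpha_j(\tau)H_j .$$
For real $|\tau|\le t:=(a/\pi)\ln k$ we have $1-|\zeta|\ge k^{-1/2}$, so $\|\tilde H(\tau)-H(\tau)\|_{L^2}\le C\sqrt k\,e^{-\sqrt k}$.

Put $\tilde U(\tau)=\sum_j\alpha_j(\tau)B_j(Y)$. By Eq. (4) and its derivatives,
$$g\,\|\tilde U(\tau)-\phi(X(\tau))\|_{L^2}=\|\tilde H(\tau)-H(\tau)\|_{L^2}.$$
Let $\tilde X$ solve $\partial_\tau\tilde X=-\tilde X+\tilde H$ with $\tilde X(0)=X(0)$. Since $e^t$ is a power of $k$, we obtain on $[-t,t]$
$$\|\tilde X-X\|_{L^2}+\|\tilde U-\phi(\tilde X)\|_{L^2}\le k^Ce^{-\sqrt k}.\tag{D1}$$

*Transfer to the network.* Both $\tilde X(\tau)$ and $\tilde U(\tau)$ are functions of $Y$, and the first is linear. Applying these functions to each $y_i$ defines vectors $\tilde{\mathbf x}(\tau)$ and $\tilde{\mathbf u}(\tau)$. Because $\mathbf h^j=\mathbf J\mathbf u^j$, they satisfy exactly
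$$\partial_\tau\tilde{\mathbf x}=-\tilde{\mathbf x}+\mathbf J\phi(\tilde{\mathbf x})+\mathbf J\big[\tilde{\mathbf u}-\phi(\tilde{\mathbf x})\big],\qquad\tilde{\mathbf x}(0)=\mathbf x .$$

In Eq. (7), let $\boldsymbol\psi$ consist of the quadratic monomials and the regular function $\int_{-t}^t[\tilde U-\phi(\tilde X)]^2d\tau$. By Theorem 1(b), the measure is energy-matched. By the same theorem and Eq. (D1), w.h.p. it gives mass $1-o(1)$ to states with
$$\int_{-t}^t\|\tilde{\mathbf u}-\phi(\tilde{\mathbf x})\|^2d\tau\le Nk^Ce^{-2\sqrt k},\qquad\sup_{|\tau|,|\tau'|\le t}\Big|\frac{\tilde{\mathbf x}(\tau)\cdot\tilde{\mathbf x}(\tau')}N-\Delta\rho(\tau-\tau')\Big|\le k^Ce^{-\sqrt k}.$$

Since $e^{\Lambda t}$ is also a power of $k$, Grönwall's inequality gives $\|\Phi_\tau\mathbf x-\tilde{\mathbf x}(\tau)\|\le k^Ce^{-\sqrt k}\sqrt N$ on $[-t,t]$. Equation (10) follows for large $k$. With Eq. (A4), it implies $\|\Phi_{-t}\mathbf x\|^2\le(\Delta+1)N<9g^2N$. Hence $\mathbf x\in\mathcal A_t$. ∎

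## Appendix E: Analysis near the edge of chaos

For $\phi=\tanh$, the ratio $\mathbb E\,\phi(\sqrt\Delta z)^2/\Delta$ decreases strictly from $1$. Equation (A4) therefore forces $\Delta\to0$ as $g\downarrow1$.

In this limit $b_1=g^2[1-2\Delta+O(\Delta^2)]$ and $b_3\sim2\Delta^2/3$. Each $b_n$ is $O(\Delta^{n-1})$, so Eq. (A2) gives $\sum_{n\ge5}n^pb_n=O(\Delta^4)$ for every $p$. Equation (A3) then yields
$$m^2=1-b_1\sim\Delta^2/3,\qquad\Delta\sim g-1.$$

The rescaled function $\chi(\tau)=\rho(\tau/m)$ solves
$$\ddot\chi=\chi-m^{-2}\sum_{n\ge3}b_n\chi^n,\qquad\chi(0)=1,\quad\dot\chi(0)=0.$$
As a function of $\chi\in[0,1]$, the right side converges with all derivatives to $\chi-2\chi^3$. Every derivative of $\chi$ at zero thus converges to the corresponding derivative of $\operatorname{sech}\tau$. Equivalently, the moments of $\omega/m$ under $s$ converge to those of $s_0$.

The corresponding orthonormal polynomials converge coefficientwise to $q_n$, whose leading coefficient is $1/n!$ by Eq. (C3). Hence $\sum_{n\le k}|p_n(\mathrm i)|^2\sim m^{-2k}/(k!)^2$. Equation (6) gives $v_k\sim(k!)^2\Delta m^{2k}$, which is Proposition 4. ∎

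## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] D. Sussillo and O. Barak, Neural Comput. **25**, 626 (2013).

[3] J. Qiu and H. Huang, *An optimization-based equilibrium measure describes non-equilibrium steady state dynamics: application to edge of chaos*, arXiv:2401.10009.

[4] J. Stubenrauch et al., *The distribution of unstable fixed points in chaotic neural networks*, arXiv:2210.07877.

[5] *On the relationship between equilibria and dynamics in large, random neuronal networks*, arXiv:2510.19091.

[6] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.

[7] L.-R. Zhang and H. Huang, *Kinetic energy in random recurrent neural networks*, arXiv:2508.04983.

[8] A. Yadav, V. Shaidurov, and J. Kadmon, *Predictable mean-field chaos in random recurrent neural networks*, arXiv:2606.08805.

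[9] E. Lenzmann and J. Sok, *A sharp rearrangement principle in Fourier space and symmetry results for PDEs with arbitrary order*, Int. Math. Res. Not. (2021).

[10] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[11] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[12] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XV.5.

[14] N. I. Akhiezer, *The Classical Moment Problem* (Oliver and Boyd, 1965).
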